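# Generalised Correlation Matrices: Full Attainability and Its Cost in the Tails

Claude

*Autonomous unpublished manuscript*

**Abstract.** The generalised correlations of Fissler and Pohle attain every value in $[-1,1]$ for a pair of random variables. We determine how far this extends to $d$ variables when the quantile levels or marginal distributions may be chosen. Every symmetric matrix with unit diagonal and off-diagonal entries in $(-1,1)$ is a quantile correlation matrix and a mean correlation matrix. However, the quantile levels must in general be doubly exponentially extreme. For fixed $\theta\in(0,1)$, consider the best $\delta$ such that levels in $[\delta,1-\delta]$ suffice for all matrices with off-diagonal entries in $[-\theta,\theta]$. Then $\log\log(1/\delta)$ has order $d/\log d$ if $\theta<1/2$, and order $d\log\log\log d/\log d$ if $\theta>1/2$. Other functionals save only one exponential. To reproduce all such matrices within a fixed small entrywise error, the logarithm of the number of observations must be at least of order $d\log\log d/\log d$, and mean correlation achieves this order.

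*Keywords:* attainability; compatibility; quantile correlation; Fréchet–Hoeffding bounds; Cole's coefficient; Ramsey theory

## 1 Introduction

Pairwise dependence measures are usually reported as a matrix, and the entries of this matrix usually constrain each other. For Pearson correlation the constraint is positive semidefiniteness. For Spearman's $\rho$, Kendall's $\tau$ and Blomqvist's $\beta$ there are further constraints. They decide whether a list of estimated or elicited coefficients can belong to one joint distribution.

Fissler and Pohle (2023) measure dependence around statistical functionals such as means, expectiles, quantiles and thresholds. Their construction rests on *mean correlation*. For non-constant square-integrable $X,Y$, it is

$$
\operatorname{MCor}(X,Y)=\begin{cases}\operatorname{Cov}(X,Y)/\operatorname{Cov}(X,Y''),&\operatorname{Cov}(X,Y)\ge0,\\ \operatorname{Cov}(X,Y)/|\operatorname{Cov}(X,Y')|,&\operatorname{Cov}(X,Y)<0,\end{cases}\tag{1.1}
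$$

where $(X,Y'')$ and $(X,Y')$ are the comonotonic and countermonotonic couplings of the two marginals. This Fréchet–Hoeffding normalisation makes all of $[-1,1]$ attainable. Their conclusion names correlation matrices as a natural extension. We ask which matrices arise, and what it takes to produce them.

### 1.1 Contributions and plan of the paper

Section 2 fixes notation. Section 3 shows that, with a free choice of quantile levels, entries in $(-1,1)$ do not constrain each other at all (Theorem 3.1). It then determines how extreme the levels must be (Theorem 3.2). The answer is doubly exponential, and its order changes when correlations above $1/2$ are admitted.

Section 4 treats arbitrary functionals. For almost all sign patterns, correlations bounded away from zero force some generalised error to have kurtosis at least $\exp(c\,d\log\log d/\log d)$ (Theorem 4.1). A construction for mean correlation matches this up to the constant $c$ (Theorem 4.2).

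Section 5 draws the consequences for sample matrices. Let $n$ be the number of observations needed to come within $\varepsilon$, entrywise, of an arbitrary symmetric matrix with unit diagonal and entries in $[-1,1]$. For fixed $\varepsilon$ and $d\to\infty$ we obtain the following orders.

| Measure | Accuracy | Number of observations |
|---|---|---|
| Mean correlation | $0<\varepsilon<1$ | $\log n\asymp d\log\log d/\log d$ |
| Quantile correlation | $1/2<\varepsilon<1$ | $\log\log n\asymp d/\log d$ |
| Quantile correlation | $0<\varepsilon<1/2$ | $\log\log n\asymp d\log\log\log d/\log d$ |

By comparison, every Pearson correlation matrix is the exact sample matrix of $d+1$ observations. For quantile correlation at the boundary value $1/2$, our bounds differ by a factor $\log\log\log d$. All proofs are in the Appendix.

### 1.2 Related literature

For two events, (1.1) is the coefficient of Cole (1949), studied systematically by Pohle, Dimitriadis and Wermuth (2024). Psychometrics knows it as $\phi/\phi_{\max}$; see Davenport and El-Sanhurry (1991) and Warrens (2008). That its matrices can be indefinite is elementary, since three disjoint events have all coefficients equal to $-1$. We know of no earlier description of the attainable matrices with free marginals, or of bounds on the marginals they require.

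The closest compatibility results fix the marginals. Chaganty and Joe (2006) treat Bernoulli variables, and Huber and Marić (2015) parametrise correlations by their position between the Fréchet–Hoeffding bounds. Hofert and Koike (2019) show that matrices of Blomqvist's $\beta$ are the correlation matrices of symmetric Bernoulli vectors, which form the cut polytope. This settles quantile correlation when all levels equal $1/2$. Hansen (2026) studies the relative volume of that polytope, and Wang and Zhang (2026) determine the dimensions in which every correlation matrix is a Spearman matrix. Embrechts, Hofert and Wang (2016) and Fiebig, Strokorb and Schlather (2017) treat tail dependence matrices. The correlation and tail dependence matrices in these works are all positive semidefinite.

Our lower bounds concern representations of random graphs by events. Classical set representations need only polynomially large ground sets; see Füredi and Kantor (2017) and Basu, Rödl and Sales (2024). Doubly exponential bounds are known for geometric representations of graphs (McDiarmid and Müller, 2013).

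We borrow two ideas. Partitioning a graph by repeated use of Ramsey's theorem is standard for the cochromatic number (Erdős, Gimbel and Kratsch, 1991). Testing random signs against Gram matrices through Grothendieck's inequality comes from learning theory (Srebro and Shraibman, 2005; Linial et al., 2007).

## 2 Generalised correlation matrices

### 2.1 Definition and properties

A *generalised error* $e_T(X)$ for a functional $T$ is a centred increasing transformation of $X$ that changes sign at $T(X)$. The generalised correlation at $T_1,T_2$ equals $\operatorname{MCor}(e_{T_1}(X),e_{T_2}(Y))$. It is set to zero if one of the errors is constant.

**Definition 2.1 (Generalised correlation matrix).** The generalised correlation matrix of $(X_1,\dots,X_d)$ at $T_1,\dots,T_d$ has entries $\operatorname{MCor}(e_{T_i}(X_i),e_{T_j}(X_j))$.

For quantiles at levels $\alpha_i$, the errors are $\mathbb P(A_i)-\mathbf 1_{A_i}$, where $A_i=\{X_i\le q_{\alpha_i}(X_i)\}$. Since $\operatorname{MCor}(-X,-Y)=\operatorname{MCor}(X,Y)$, the *quantile correlation matrix* has entries $\operatorname{MCor}(\mathbf 1_{A_i},\mathbf 1_{A_j})$. We also call it the matrix of the events $A_i$. It does not change when all events are complemented. For continuous marginals, $\mathbb P(A_i)=\alpha_i$.

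Suppose that $0<\mathbb P(B)\le\mathbb P(A)=p\le1/2$. The two normalisers in (1.1) are then $(1-p)\mathbb P(B)$ and $p\,\mathbb P(B)$. Hence $\operatorname{MCor}(\mathbf 1_A,\mathbf 1_B)=\rho$ is equivalent to

$$
\mathbb P(A\mid B)=\begin{cases}p+\rho(1-p),&\rho\ge0,\\ p(1+\rho),&\rho<0.\end{cases}\tag{2.1}
$$

Let $\mathcal M_d(\theta)$ be the set of symmetric $d\times d$ matrices with unit diagonal and off-diagonal entries in $[-\theta,\theta]$.

**Definition 2.2.** A matrix $R$ *$\theta$-follows* a graph $G$ on $\{1,\dots,d\}$ if $R_{ij}\ge\theta$ for all edges $ij$ and $R_{ij}\le0$ for all non-edges $ij$ with $i\ne j$.

Throughout, $d$ is sufficiently large in asymptotic statements. The positive constants $c,C$, and those implied by $\asymp$ and $O(\cdot)$, depend only on $\theta$ or $\varepsilon$ and may change from line to line. We write $G(d,p)$ for the random graph with independent edges of probability $p$. "With high probability" means with probability tending to one as $d\to\infty$.

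### 2.2 An example

**Example 2.3 (Four-cycle).** Let $\theta>1/2$, and let four events of probability at most $1/2$ have a matrix that $\theta$-follows a four-cycle. Let $A_k$ be the rarest event and $A_i,A_j$ its neighbours. By (2.1), each neighbour covers at least a fraction $\theta$ of $A_k$. Since $ij$ is a non-edge,

$$
(2\theta-1)\mathbb P(A_k)\le\mathbb P(A_i\cap A_j)\le\mathbb P(A_i)\mathbb P(A_j).\tag{2.2}
$$

So one probability is at most of the order of the product of two others. Repeated multiplication of this kind causes the doubly exponential behaviour below.

## 3 Quantile correlations

### 3.1 Attainability and its cost

**Theorem 3.1 (Full attainability).** *Let $d\ge2$, $\theta\in(0,1)$ and $\xi=(1-\theta)/(8d^2)$. Every $R\in\mathcal M_d(\theta)$ is the quantile correlation matrix of a copula at the levels $\alpha_i=\xi^{2^i}$. It is also the mean correlation matrix of a Bernoulli vector.*

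A non-constant generalised error of a Bernoulli variable is an increasing affine function of it. The second assertion therefore holds for expectile and threshold correlation as well.

Define $\delta_d(\theta)$ as the supremum of all $\delta$ with the following property: every $R\in\mathcal M_d(\theta)$ is the quantile correlation matrix of a random vector with continuous marginals, at levels in $[\delta,1-\delta]$. The levels may depend on $R$.

**Theorem 3.2 (Extreme levels).** *For fixed $\theta$,*

$$
\log\log\frac1{\delta_d(\theta)}\asymp\begin{cases}\dfrac{d}{\log d},&0<\theta<1/2,\\[2ex] \dfrac{d\log\log\log d}{\log d},&1/2<\theta<1.\end{cases}
$$

*For $\theta=1/2$, the first order is a lower bound and the second is an upper bound.*

The next two subsections give the ingredients.

### 3.2 Construction

We take the levels to be powers of one small number. The following notion describes which exponents work.

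**Definition 3.3 (Ladder).** Let $h\in\{1,2\}$. An *$h$-ladder* of a graph assigns a positive integer $L_i$ to each vertex $i$ such that:

1. adjacent vertices have different labels;
2. for each vertex $k$, its neighbours with smaller labels can be split into $h$ classes so that $L_i+L_j<L_k$ for any two distinct non-adjacent vertices $i,j$ in the same class.

**Proposition 3.4.** *Let $h\theta<1$, $\eta=(1-h\theta)/(8d)$, $\xi=\eta/d$ and $R\in\mathcal M_d(\theta)$. Let $L$ be an $h$-ladder of the graph whose edges are the pairs with $R_{ij}\ge\eta$. Then $R$ is the matrix of events with probabilities $\xi^{L_i}$.*

**Lemma 3.5.** *Every graph on $d$ vertices has a 2-ladder with $\log\max_iL_i\le Cd/\log d$ and a 1-ladder with $\log\max_iL_i\le Cd\log\log\log d/\log d$.*

Two classes are available when $\theta<1/2$, because an event then has room for two disjoint subsets of relative size slightly above $\theta$.

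### 3.3 Lower bounds

**Proposition 3.6.** *Fix $\theta\in(0,1)$. In each of the following cases, the random graph $G$ has this property with high probability: any events with probabilities $p_i\in(0,1)$ whose matrix $\theta$-follows $G$ satisfy*

$$\min_i\min(p_i,1-p_i)\le\exp(-\exp(c\,\psi_d)).$$

*(i) $G=G(d,1/2)$ and $\psi_d=d/\log d$.*

*(ii) $\theta>1/2$, $G=G\big(d,1-(\log\log d)^{-1/2}\big)$ and $\psi_d=d\log\log\log d/\log d$.*

By part (i), doubly exponentially extreme levels are needed for almost every matrix with off-diagonal entries $\pm\theta$.

## 4 Arbitrary functionals

Quantile errors take only two values, whereas other errors can spread their variance over many parts of a tail. We measure the weight of the tails by the kurtosis $\operatorname{Kurt}(Z)=\mathbb E[(Z-\mathbb EZ)^4]/\operatorname{Var}(Z)^2$.

**Theorem 4.1 (Heavy tails are necessary).** *Fix $\theta\in(0,1)$. With high probability, $G=G(d,1/2)$ has the following property. If $Z_1,\dots,Z_d$ are non-constant and square-integrable, and their mean correlation matrix $\theta$-follows $G$, then*

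$$\max_i\operatorname{Kurt}(Z_i)\ge\exp\Big(c\,\frac{d\log\log d}{\log d}\Big).$$

Taking $Z_i=e_{T_i}(X_i)$ covers every choice of functionals with square-integrable errors. The choice may depend on $i$ and on $G$.

**Theorem 4.2 (Matching construction).** *Fix $\varepsilon\in(0,1)$. Every $R\in\mathcal M_d(1)$ is entrywise within $\varepsilon$ of the mean correlation matrix of the empirical distribution of at most $\exp(C\,d\log\log d/\log d)$ points.*

A non-degenerate empirical distribution of $n$ points has kurtosis at most $n$. Applying Theorem 4.2 to sign matrices with $\varepsilon=1-\theta$ therefore shows that the order in Theorem 4.1 is optimal.

## 5 Estimation

The plug-in estimators of Fissler and Pohle (2023) evaluate generalised correlations at the empirical distribution. Let $n_d^{\mathrm M}(\varepsilon)$ be the least $n$ such that every $R\in\mathcal M_d(1)$ is entrywise within $\varepsilon$ of the sample mean correlation matrix of some data set with at most $n$ observations. Define $n_d^{\mathrm Q}(\varepsilon)$ in the same way for quantile correlation with freely chosen levels.

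**Corollary 5.1.** *For fixed $\varepsilon\in(0,1)$,*

$$
\log n_d^{\mathrm M}(\varepsilon)\asymp\frac{d\log\log d}{\log d},\qquad
\log\log n_d^{\mathrm Q}(\varepsilon)\asymp\begin{cases}d/\log d,&\varepsilon>1/2,\\ d\log\log\log d/\log d,&\varepsilon<1/2.\end{cases}
$$

*The lower bound for $n_d^{\mathrm M}(\varepsilon)$ remains valid if arbitrary functionals are allowed.*

These lower bounds hold for every data set, however it is sampled or designed.

## 6 Conclusion

With free levels or marginals, the attainability of generalised correlations extends to the whole open cube of matrices. Typical sign patterns, however, can only be produced far out in the tails. Joint restrictions on a matrix in the open cube therefore come entirely from the levels and marginals, which should be reported along with it.

We leave open the exact order in Theorem 3.2 at $\theta=1/2$, and the exact attainability of matrices with off-diagonal entries equal to $\pm1$.

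# Appendix

Write $\ell=\log d$. A *correlation matrix* is a positive semidefinite matrix with unit diagonal. Besides Hoeffding's inequality, we use the following standard results.

* **Ramsey bounds** (Erdős and Szekeres, 1935, and the multicolour form of their argument). A graph on $\binom{a+b}{a}$ vertices has an independent set of size $a$ or a clique of size $b$. A $g$-colouring of the pairs of $g^{gk}$ points has a monochromatic set of size $k$.
* **Norm bound** (Vershynin, 2018, Corollary 4.4.8). A symmetric $d\times d$ matrix with independent centred entries in $[-1,1]$ on and above the diagonal has operator norm $O(\sqrt d)$ with high probability.
* **Grothendieck's inequality** (Vershynin, 2018, Theorem 3.5.1). For real $a_{ij}$ and a correlation matrix $r$, we have $\sum a_{ij}r_{ij}\le2\max_{x,y\in\{\pm1\}^d}\sum a_{ij}x_iy_j$.
* **Contraction** (Boucheron, Lugosi and Massart, 2013, Theorem 11.6). For independent uniform signs $S_e$, 1-Lipschitz functions $\varphi_e$ vanishing at $0$, and $t$ ranging over a bounded set, $\mathbb E\sup_t\sum S_e\varphi_e(t_e)\le\mathbb E\sup_t\sum S_et_e$.
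* **Bounded differences** (same book, Theorem 6.2). If changing $S_e$ changes $F(S)$ by at most $b_e$, then $\mathbb P(F\ge\mathbb EF+u)\le\exp(-2u^2/\sum b_e^2)$ for $u>0$.

## A Proofs for Section 3

**Proof of Proposition 3.4.** Relabel so that $L_1\le\dots\le L_d$, and put $p_i=\xi^{L_i}$. For $i<j$, let $t_{ij}$ be the right-hand side of (2.1) with $p=p_i$ and $\rho=R_{ij}$. We need events with $\mathbb P(A_j)=p_j$ and $\mathbb P(A_i\cap A_j)=t_{ij}p_j$. Note that

$$
\eta p_i\le t_{ij}\le\theta+\xi\le 1,\qquad t_{ij}\ge\eta\ \text{ on edges},\qquad t_{ij}\le2\eta\ \text{ on non-edges}.\tag{A.1}
$$

On a non-atomic probability space, we choose disjoint cells $\Omega_j$ and subsets $B_{ij}\subseteq\Omega_j$ for $i<j$, in the order $j=d,\dots,1$. We require

$$
\mathbb P(\Omega_j)=p_j-\sum_{k>j}\mathbb P(B_{jk}),\qquad
\mathbb P(B_{ij})=t_{ij}p_j-\sum_{k>j}\mathbb P(B_{ik}\cap B_{jk}).\tag{A.2}
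$$

For $i\neq i'$, we also require $B_{ij}\cap B_{i'j}=\emptyset$ unless $i,i'$ are neighbours of $j$ in the same class. Suppose that this has been done for all $k>j$.

*The cell is large enough.* We have $\mathbb P(B_{jk})\le t_{jk}p_k\le2\eta p_j$. For a non-edge $jk$ this follows from (A.1), and for an edge from $p_k\le\xi p_j$. So the mass prescribed for $\Omega_j$ lies between $(1-2d\eta)p_j$ and $p_j$. There is room for this cell because $\sum_jp_j\le d\xi<1$.

*The masses of the subsets are non-negative.* If $B_{ik}\cap B_{jk}\ne\emptyset$, then $i,j$ are neighbours of $k$ in the same class. Hence $p_k\le\xi p_j$, and $p_k\le\xi p_ip_j$ if $ij$ is a non-edge. The last sum in (A.2) is thus at most $\eta p_j$ for an edge $ij$, and at most $\eta p_ip_j$ for a non-edge. By (A.1), it is at most $t_{ij}p_j$ in both cases.

*The subsets fit.* Give each non-neighbour $i<j$ its own part of $\Omega_j$. This uses mass at most $2d\eta p_j$. Give each class of neighbours a further part of mass $(\theta+\xi)p_j$, and place its sets inside that part. This is possible because $4d\eta+h\xi\le8d\eta=1-h\theta$.

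Finally, put $A_j=\Omega_j\cup\bigcup_{k>j}B_{jk}$. The required probabilities follow from (A.2). ∎

**Proof of Theorem 3.1.** The labels $L_i=2^i$ form a 1-ladder of every graph. Proposition 3.4 gives events $A_i$ with probabilities $\alpha_i$ and matrix $R$. Their indicators form the Bernoulli vector.

Let $U_i$ be uniform on $(0,\alpha_i)$ given $A_i$, and uniform on $(\alpha_i,1)$ given its complement. Then $U_i$ is standard uniform and $\{U_i\le\alpha_i\}=A_i$. The law of $(U_1,\dots,U_d)$ is the required copula. ∎

**Proof of Lemma 3.5.** Suppose that $\binom{a+b}{a}\le\sqrt d$. Remove independent sets of size $a$ or cliques of size $b$ until fewer than $\sqrt d$ vertices remain. Regard the remaining vertices as independent sets of size one. This partitions the graph into blocks, which we label one after another.

*The 2-ladder.* Take $a=b=\lfloor\ell/4\rfloor$, and let $M=3^{s-1}d$ for the $s$-th block. An independent set receives the common label $3M$. A clique receives the labels $2M+1,\dots,2M+a$. All earlier labels are at most $M$.

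Split the lower neighbours of a vertex $k$ into those in its own block and those in earlier blocks. The first class is a clique, and in the second $L_i+L_j\le2M<L_k$. The largest label is at most $3^{d/a+\sqrt d}d$.

*The 1-ladder.* Take $a=\lfloor\ell/(4\log\log\ell)\rfloor$ and $b=\lceil\ell\log\ell\rceil$. Then

$$\log\binom{a+b}{a}\le a\log\frac{e(a+b)}a\le2a\log\log\ell\le\ell/2 .$$

Let $M$ be the largest label used so far, with $M=1$ at the start. An independent set receives the label $3M$. A clique receives the labels $3M,5M,\dots,(2b+1)M$.

Consider non-adjacent lower neighbours $i,j$ of $k$. If both lie in earlier blocks, then $L_i+L_j\le2M<L_k$. Otherwise exactly one of them, say $j$, lies in the clique containing $k$, and $L_k\ge L_j+2M>L_i+L_j$. Finally,

$$\log\max_iL_i\le(d/a+\sqrt d)\log3+(d/b)\log(2b+1)\le Cd\log\log\ell/\ell.\qquad∎$$

The lower bounds use four properties of random graphs. Write $e(\mathcal V)$ for the number of edges inside a vertex set $\mathcal V$.

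**Lemma A.1.** *Let $\nu=1/2$ or $\nu=(\log\ell)^{-1/2}$, and let $s=\lceil8\ell/\nu\rceil$. With high probability, $G(d,1-\nu)$ has the following properties.*

*(a) Its centred adjacency matrix has norm at most $C\sqrt d$.*

*(b) Every set $\mathcal V$ of $m\ge C\ell/\log(1/\nu)$ vertices has $e(\mathcal V)\ge m(m-1)/8$.*

*(c) If $\nu=1/2$, every clique has at most $3\ell$ vertices.*

*(d) For any $3s$ distinct vertices $i_a,j_a,k_a$, $1\le a\le s$, there are $a,b$ such that $i_ak_b$ is an edge and $i_aj_b$ is a non-edge.*

**Proof.** Part (a) is the norm bound.

For (b), put $N=\binom m2$. The probability that a given set has fewer than $N/4$ edges is at most $e^{-N/8}$ if $\nu=1/2$, and at most $2^N\nu^{3N/4}$ in the other case. Both bounds are at most $\nu^{N/8}$. This is at most $d^{-2m}$ once $(m-1)\log(1/\nu)\ge32\ell$. Now sum over the at most $d^m$ sets and over $m$.

Part (c) follows from $d^m2^{-\binom m2}\to0$ for $m=\lceil3\ell\rceil$.

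In (d), a fixed choice of vertices fails with probability $(1-\nu(1-\nu))^{s^2}\le e^{-\nu s^2/2}\le d^{-4s}$. There are at most $d^{3s}$ choices. ∎

**Proof of Proposition 3.6.** Assume the properties in Lemma A.1. After complementing all events if necessary, at least $d/2$ of them have $p_i\le1/2$. We discard the others.

*Step 1: few events have moderate probability.* Let $\mathcal V=\{i:x/2<p_i\le x\}$ with $x\le1/2$. Let $r$ be the Pearson matrix of the corresponding indicators. On non-edges, $r_{ij}\le0$. On an edge with $p_j\le p_i$,

$$r_{ij}\ge\theta\sqrt{\frac{p_j(1-p_i)}{p_i(1-p_j)}}\ge\frac\theta2.$$

Let $\Delta$ be the centred adjacency matrix restricted to $\mathcal V$. Its entries are $\nu$ on edges, $\nu-1$ on non-edges and $0$ on the diagonal. Since $r$ is positive semidefinite,

$$\nu\theta\,e(\mathcal V)\le\operatorname{tr}(\Delta r)\le\|\Delta\|\operatorname{tr}(r)\le C\sqrt d\,|\mathcal V|.$$

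With (b), this gives $|\mathcal V|\le C\sqrt d/\nu$. The interval $(d^{-4},1/2]$ is covered by $O(\ell)$ such windows. Hence $V=\{i:p_i\le d^{-4}\}$ has at least $d/4$ elements.

*Step 2: proof of (i).* Let $\mathcal V=\{i:x^{3/2}<p_i\le x\}$ with $x\le d^{-4}$. Fix $k\in\mathcal V$, and let $N$ be the set of its neighbours $i\in\mathcal V$ with $p_i\ge p_k$. Deleting one endpoint of every non-edge turns any vertex set into a clique. So (c) gives the pointwise inequality

$$\sum_{i\in N}\mathbf 1_{A_i}\le3\ell+\sum_{\text{non-edges }ij\text{ in }N}\mathbf 1_{A_i\cap A_j}.$$

Take expectations conditionally on $A_k$. By (2.1),

$$\theta|N|\le3\ell+d^2x^2/x^{3/2}\le3\ell+1.$$

Thus $e(\mathcal V)\le C\ell|\mathcal V|$, and (b) gives $|\mathcal V|\le C\ell$. The windows with $x=d^{-4(3/2)^t}$, $t=0,1,\dots$, partition $V$. At least $cd/\ell$ of them are non-empty, which proves (i).

*Step 3: proof of (ii).* For $i\in V$, put $L_i=\log((2\theta-1)/p_i)$, so that $L_i\ge1$. Order $V$ by increasing $L_i$, breaking ties arbitrarily. The argument for (2.2) shows:

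$(*)$ If $i,j$ precede $k$, are adjacent to $k$, and form a non-edge, then $L_k\ge L_i+L_j$.

Let $J=\lfloor\frac12\log_2\ell\rfloor$ and $\mathcal U=\{i\in V:x\le L_i<2^Jx\}$ with $x\ge1$. We claim that

$$|\mathcal U|\le CJ\ell/\log(1/\nu).\tag{A.3}$$

Since $s=o(J\ell/\log(1/\nu))$, we may assume that $|\mathcal U|>s$. Let $P$ consist of the first $s$ vertices of $\mathcal U$. Split the other vertices into fewer than $2^J$ groups according to $\lfloor L_i/x\rfloor$. Take a maximal matching among the edges that lie inside groups.

Let $jk$ be an edge of the matching, with $j$ preceding $k$. For every $i\in P$ we have $L_k<L_j+x\le L_j+L_i$. By $(*)$, it is impossible that $ik$ is an edge and $ij$ a non-edge. By (d), the matching therefore has fewer than $s$ edges.

Remove $P$ and the matched vertices, which are at most $3s$ vertices in all. Every group is now independent, so the remaining graph has no clique with more than $2^J\le\sqrt\ell$ vertices.

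Let $\mathcal V$ consist of the remaining vertices with $y\le L_i<2y$, for some $y$. By $(*)$, the earlier neighbours in $\mathcal V$ of any vertex of $\mathcal V$ form a clique. Hence $e(\mathcal V)\le\sqrt\ell\,|\mathcal V|$, and (b) gives $|\mathcal V|\le C\ell/\log(1/\nu)$. Summing over $y=x,2x,\dots,2^{J-1}x$ proves (A.3).

The sets $\mathcal U$ with $x=2^{Jt}$, $t=0,1,\dots$, partition $V$. By (A.3), at least $cd\log(1/\nu)/(J\ell)$ of them are non-empty. Thus $\log\max_iL_i\ge cd\log(1/\nu)/\ell$. Part (ii) follows because $\log(1/\nu)=\frac12\log\log\log d$ and $\log(1/p_i)\ge L_i$. ∎

**Proof of Theorem 3.2.** For the upper bounds, combine Proposition 3.4 with Lemma 3.5. Take $h=2$ if $\theta<1/2$ and $h=1$ otherwise, and pass to a copula as in the proof of Theorem 3.1. The levels satisfy $\log\log(1/\alpha_i)=\log L_i+O(\log\ell)$.

For the lower bounds, apply Proposition 3.6 to the matrix with entries $\theta$ on edges and $-\theta$ on non-edges. ∎

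## B Proofs for Sections 4 and 5

The first lemma bounds comonotonic covariances from below by inner products in a space whose dimension is logarithmic in the kurtosis.

**Lemma B.1.** *Let $Z_1,\dots,Z_d$ have mean zero, variance one and kurtosis at most $K$. Put $H=\lceil\log_2(256K)\rceil$. There are a set $V$ of at least $d/2$ indices and unit vectors $v_i\in[0,\infty)^H$, $i\in V$, such that*

$$v_i(t+1)\ge v_i(t)/2\quad(t<H),\qquad\operatorname{Cov}(Z_i,Z_j'')\ge\langle v_i,v_j\rangle/16\quad(i,j\in V).$$

**Proof.** Let $f_i(u)=q_u(Z_i)-q_{1/2}(Z_i)$. Then $\int_0^1f_i^2\ge1$. The median has absolute value at most one, so $\int_0^1f_i^4\le16K$. After replacing every $f_i(u)$ by $-f_i(1-u)$ if necessary, the set $V=\{i:\int_{1/2}^1f_i^2\ge1/2\}$ has at least $d/2$ elements.

The functions $f_i$ are increasing and vanish at $1/2$. Restricting the following integral to $u<1/2<u'$ gives

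$$\operatorname{Cov}(Z_i,Z_j'')=\iint_{u<u'}(f_i(u')-f_i(u))(f_j(u')-f_j(u))\,du\,du'\ge\frac12\int_{1/2}^1f_if_j.$$

Put $\tilde v_i(t)=2^{-t/2-1}f_i(1-2^{-t})$ for $1\le t\le H$. Then $\tilde v_i(t+1)\ge\tilde v_i(t)/2$. Comparing with lower and upper dyadic sums, and then using the Cauchy–Schwarz inequality, we obtain for $i,j\in V$

$$\langle\tilde v_i,\tilde v_j\rangle\le\frac12\int_{1/2}^1f_if_j,\qquad
\|\tilde v_i\|^2\ge\frac14\int_{1/2}^{1-2^{-H}}f_i^2\ge\frac14\Big(\frac12-\sqrt{16K2^{-H}}\Big)\ge\frac1{16}.$$

Set $v_i=\tilde v_i/\|\tilde v_i\|$. ∎

A *weighting* $W$ assigns a number $W_e\ge0$ to every unordered pair $e$ of distinct vertices. A graph *supports* $W$ if some correlation matrix $r$ satisfies $r_e\ge W_e$ on edges and $r_e\le0$ on non-edges.

**Lemma B.2.** *Let $\mathcal W$ be a fixed finite family of weightings with values in $[0,\lambda]$, where $0<\lambda\le1$. With probability at least $1-e^{-d}$, every $W\in\mathcal W$ supported by $G(d,1/2)$ satisfies*

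$$\sum_eW_e^2\le256d+8\lambda^2\log|\mathcal W|.$$

**Proof.** Fix $W$ for which $\sigma^2=\sum_eW_e^2$ exceeds the stated bound. Let $S_e=1$ on edges and $S_e=-1$ on non-edges. Put $\varphi_e(t)=\min(\max(t,0),W_e^2)$ and

$$F(S)=\sup_r\sum_eS_e\big(\varphi_e(W_er_e)-W_e^2/2\big),$$

where $r$ ranges over all correlation matrices. If the graph supports $W$, then $F\ge\sigma^2/2$.

Contraction, Grothendieck's inequality and the bound for a maximum of $4^d$ sub-Gaussian variables give

$$\mathbb EF\le2\,\mathbb E\max_{x,y\in\{\pm1\}^d}\sum_{i<j}S_{ij}W_{ij}x_iy_j\le2\sigma\sqrt{2\log4^d}\le4\sigma\sqrt d\le\sigma^2/4.$$

Changing $S_e$ changes $F$ by at most $W_e^2$, and $\sum_eW_e^4\le\lambda^2\sigma^2$. So $W$ is supported with probability at most $\exp(-\sigma^2/(8\lambda^2))\le e^{-d}/|\mathcal W|$. A union bound completes the proof. ∎

**Proof of Theorem 4.1.** We may assume that the largest kurtosis $K$ is finite. Standardise the variables and apply Lemma B.1. It suffices to show that $H\ge cd\log\ell/\ell$, so we may assume that $H\le d$.

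Set $v_i=0$ for $i\notin V$, and put $U_{ij}=\langle v_i,v_j\rangle$. The Pearson matrix of the $Z_i$ shows that $G$ supports $\theta W/16$ for every weighting $W\le U$.

Below we use $O(\log\ell)$ families $\mathcal W$, each determined by $d$ alone, with values in some interval $[0,\lambda]$. By Lemma B.2, with high probability all of them satisfy

$$W\in\mathcal W,\ W\le U\quad\Longrightarrow\quad\sum_eW_e^2\le C(d+\lambda^2\log|\mathcal W|).\tag{B.1}$$

The event supplied by that lemma depends only on $G$, and not on the $Z_i$. Since $|V|\ge d/2$, one of the following two cases occurs.

*Case 1: at least $d/4$ indices $i\in V$ have a coordinate $\tau_i$ with $v_i(\tau_i)\ge\ell^{-1/8}$.*

Put $J=\lfloor\frac14\log_2\ell\rfloor$, and group these indices according to $\lceil\tau_i/J\rceil$. Let $E$ be the set of pairs inside groups. For $ij\in E$ with $\tau_i\le\tau_j$,

$$U_{ij}\ge v_i(\tau_j)v_j(\tau_j)\ge2^{-J}\ell^{-1/4}\ge\ell^{-1/2}.$$

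At most $(d+1)^d$ sets $E$ arise from partitions of vertex subsets. Applying (B.1) to the family of all the corresponding weightings $\ell^{-1/2}\mathbf 1_E$ gives $|E|\le Cd\ell$.

There are at most $H/J+1$ groups, so the Cauchy–Schwarz inequality gives $2|E|+d\ge(d/4)^2/(H/J+1)$. Hence $H\ge cd\log\ell/\ell$.

*Case 2: at least $d/4$ indices $i\in V$ have all coordinates below $\ell^{-1/8}$.*

Let $a_0=\ell^{-1/8}$ and $a_{t+1}=a_t^{7/6}$. The $O(\log\ell)$ intervals $(a_{t+1},a_t]$ with $a_t>1/d$ cover $(1/d,a_0]$. Coordinates of size at most $1/d$ contribute at most $1/d$ to each $\|v_i\|^2$. Hence, for one of these intervals $(a^{7/6},a]$, the coordinates in it have total squared size at least $cd/\log\ell$.

Obtain $w_i$ from $v_i$ by rounding the coordinates in this interval down to powers of two and setting the others to zero. Then

$$\sum_i\|w_i\|^2\ge cd/\log\ell.\tag{B.2}$$

Each $w_i$ has at most $a^{-7/3}$ non-zero coordinates. Each of them has at most $d$ possible positions and at most $d$ possible values. So, given $a$, the array $(w_i)$ belongs to a fixed set of size at most $\exp(Cd\ell a^{-7/3})$.

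Put $B_{ij}=\langle w_i,w_j\rangle\le U_{ij}$. Applying (B.1) to the resulting family of weightings $\min(B,a^{4/3})$ gives

$$\sum_{i<j}\min(B_{ij}^2,a^{8/3})\le C(d+a^{1/3}d\ell).\tag{B.3}$$

Next we count the pairs with $U_{ij}>\eta$, where $\eta=a^{2/3}$. For a standard Gaussian vector $g$ and $i,j\in V$, the product of the signs of $\langle g,v_i\rangle$ and $\langle g,v_j\rangle$ has mean $\frac2\pi\arcsin U_{ij}$. Take $M=\lceil C\ell/\eta^2\rceil$ independent copies of $g$. By Hoeffding's inequality, there exist $s_i\in\{\pm1\}^M$ such that

$$\Big|\frac{\langle s_i,s_j\rangle}M-\frac2\pi\arcsin U_{ij}\Big|\le\frac\eta8\qquad(i,j\in V).$$

Let $E$ consist of the pairs in $V$ with $\langle s_i,s_j\rangle\ge\eta M/2$. On $[0,1]$ we have $\frac2\pi x\le\frac2\pi\arcsin x\le x$. So $E$ contains all pairs with $U_{ij}>\eta$, and $U_{ij}\ge3\eta/8$ on $E$.

At most $2^{d(M+1)}$ sets $E$ can be described in this way by a subset $V$ and sign vectors. Applying (B.1) to the weightings $(3\eta/8)\mathbf 1_E$ gives

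$$\#\{i<j:U_{ij}>a^{2/3}\}\le Cd\ell a^{-4/3}.\tag{B.4}$$

Now put $D_{ij}=\sum_tw_i(t)^2w_j(t)^2$. Then $D_{ij}\le\min(B_{ij}^2,a^2B_{ij})$. In particular, $D_{ij}\le\min(B_{ij}^2,a^{8/3})$ when $U_{ij}\le a^{2/3}$, and $D_{ij}\le a^2$ for all $i,j$, including $i=j$. By (B.2)–(B.4) and $a\le\ell^{-1/8}$,

$$\frac{cd^2}{H(\log\ell)^2}\le\sum_t\Big(\sum_iw_i(t)^2\Big)^2=\sum_{i,j}D_{ij}\le C(d+a^{1/3}d\ell+a^{2/3}d\ell)\le Cd\ell^{23/24}.$$

Thus $H\ge cd\,\ell^{-23/24}(\log\ell)^{-2}$, which exceeds $d\log\ell/\ell$ for large $d$. ∎

**Proof of Theorem 4.2.** Each variable will have a tall narrow part, which controls its correlations within a block, and a low wide part, which controls its correlations with earlier blocks.

*Blocks.* Divide $[-1,1]$ into $g=\lceil4/\varepsilon\rceil$ equal intervals, and colour each pair $ij$ by the interval containing $R_{ij}$. Put $k=\lfloor\ell/(2g\log g)\rfloor$ and $m=k^2$. Repeated use of the Ramsey bound partitions the indices into $z\le d/k+\sqrt d$ monochromatic blocks of size at most $k$. For block $s$, choose a multiple $\rho_s\in[-1,1]$ of $1/m$ such that $|R_{ij}-\rho_s|\le\varepsilon/2+1/m$ for all pairs in the block.

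*Data.* Let $N_s=m^{9(z-s)+1}$ and $n=m^9N_1$. For $j$ in block $s$, choose subsets $P_j,Q_j,D_j$ of $\{1,\dots,n\}$ of sizes $N_s$, $N_s$ and $m^6N_s$. All these sets are disjoint, with one exception: if $\rho_s\ge0$, the sets $P_j$ of block $s$ share a common core of size $\rho_sN_s$.

Block $s$ uses at most $m^7N_s$ points, and all later blocks together use at most $2m^{-2}N_s$ points. In particular, the sets fit. Define the data vector $x_j\in[-1/m,1]^n$ by

$$
x_j=\begin{cases}
1&\text{on }P_j,\\
-1/m&\text{on }Q_j,\\
m^{-4}&\text{on }D_j,\\
\rho_s/m&\text{on }P_i,\text{ for }i\ne j\text{ in block }s,\text{ if }\rho_s<0,\\
R_{ij}&\text{on }D_i,\text{ for }i\text{ in a later block, if }R_{ij}\ge0,\\
R_{ij}/m&\text{on }D_i,\text{ for }i\text{ in a later block, if }R_{ij}<0,\\
0&\text{elsewhere.}
\end{cases}
$$

Summing over these sets gives

$$\|x_j-m^{-4}\mathbf 1_{D_j}\|_1\le2N_s,\qquad\|x_j-\mathbf 1_{P_j}\|_2^2\le(k+3)m^{-2}N_s.\tag{B.5}$$

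Fix $j$ in block $s$, and $i\ne j$ in the same or an earlier block. Let $\Gamma$, $\Gamma^+$ and $-\Gamma^-$ be $n/N_s$ times their empirical covariance and its comonotonic and countermonotonic versions. By the rearrangement inequality, the last two are the maximum and minimum over all permutations of the entries of one vector.

Since $\|x_i\|_1\|x_j\|_1\le4m^4N_1N_s$, centring changes each of the three quantities by at most $4m^{-5}$. It is therefore enough to compute inner products.

*Different blocks.* By (B.5), replacing $x_j$ by $m^{-4}\mathbf 1_{D_j}$ changes every permuted inner product by at most $2N_s$. The vector $x_i$ takes each of its extreme values $1$ and $-1/m$ at least $|D_j|$ times. Thus, up to errors $O(1)$,

$$\Gamma^+=m^2,\qquad\Gamma^-=m,\qquad\Gamma=\begin{cases}R_{ij}m^2,&R_{ij}\ge0,\\R_{ij}m,&R_{ij}<0.\end{cases}$$

*The same block.* Put $y_j=x_j-\mathbf 1_{P_j}$, and define $y_i$ likewise. Then $y_j\ge-1/m$, and $y_j$ vanishes on $P_j$. By (B.5), every permuted inner product of $y_i$ and $y_j$ is $O(km^{-2}N_s)$. Up to errors $O(km^{-2})$, we obtain

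$$\Gamma^+=1,\qquad\Gamma^-=2/m,\qquad\Gamma=\begin{cases}\rho_s,&\rho_s\ge0,\\2\rho_s/m,&\rho_s<0.\end{cases}$$

Here $\Gamma$ is read off from the definition of the data. For $\Gamma^+$, the upper bound is the Cauchy–Schwarz inequality, and the lower bound comes from matching $P_i$ with $P_j$. For $\Gamma^-$, the upper bound follows from $y_i,y_j\ge-1/m$, and the lower bound comes from matching $P_i$ with $Q_j$ and $Q_i$ with $P_j$.

*Conclusion.* In both cases, all errors are $O(1/k)$ times $\min(\Gamma^+,\Gamma^-)$. The ratio (1.1) is Lipschitz in $\Gamma$ with constant $1/\min(\Gamma^+,\Gamma^-)$. So the mean correlation is $R_{ij}+O(1/k)$ between blocks and $\rho_s+O(1/k)$ within block $s$. For large $d$, it is within $\varepsilon$ of $R_{ij}$. Finally, $\log n=(9z+1)\log m\le Cd\log\ell/\ell$. ∎

**Proof of Corollary 5.1.** For the lower bounds, let $R$ have entries $1$ on the edges of a graph $G$ and $-1$ on its non-edges. A sample matrix within $\varepsilon$ of $R$ has non-zero diagonal, so no error is constant. It also $(1-\varepsilon)$-follows $G$.

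Under an empirical distribution of $n$ points, every non-constant error has kurtosis at most $n$, and every non-trivial event has probability in $[1/n,1-1/n]$. Theorem 4.1 and Proposition 3.6 now give all the lower bounds.

The upper bound for mean correlation is Theorem 4.2. For quantile correlation, choose $\theta\in(1-\varepsilon,1)$, with $\theta<1/2$ if $\varepsilon>1/2$. Given $R\in\mathcal M_d(1)$, realise $\theta R+(1-\theta)I$ by events $A_i$ as in the proof of Theorem 3.2. Let $\delta$ be their smallest probability.

Round the $2^d$ probabilities of the joint law to multiples of $1/n$, keeping their sum equal to one. Covariances and normalisers change by $O(2^d/n)$, while the normalisers are at least $\delta^2$. Hence $n=\lceil C2^d\delta^{-2}\rceil$ keeps the matrix within $\varepsilon$ of $R$.

Record $X_i=0$ on $A_i$ and $X_i=1$ elsewhere, and let $\alpha_i$ be the relative frequency of $A_i$. Then $A_i=\{X_i\le q_{\alpha_i}(X_i)\}$ under the empirical distribution, so this data set has the required sample quantile correlation matrix. ∎
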